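# Aggregate Gradient Complexity of Multi-objective Max-min Problems: Additive in the Convex Case and Below $\varepsilon^{-3}$ in the Nonconvex Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many calls are needed to minimize the largest of $p$ smooth objectives, when a call returns their values, one directional derivative and one weighted sum of their gradients. Suppose the gradients are $L$-Lipschitz and differ from one another by at most $G$. For convex objectives on a convex set of diameter $R$, a deterministic predictor-corrector method reaches accuracy $\varepsilon$ in $\tilde O(\sqrt{LR^2/\varepsilon}+\min\{p,(GR/\varepsilon)^{2/3}\})$ calls. Thus the cost of having many objectives is added to the cost of one objective. In high dimension no randomized method improves on this by more than a factor $O(\log p)$. For nonconvex objectives with initial gap $\Delta$ and small $\varepsilon$, an $\varepsilon$-stationary point is found in $\tilde O(p+p^{2/5}L\Delta/\varepsilon^2)$ calls, and also in $\tilde O((G/\varepsilon)^{2/3}L\Delta/\varepsilon^2)$ calls. The last bound, of order $\varepsilon^{-8/3}$, is optimal up to logarithms among deterministic methods when $p$ and the dimension are large enough polynomials in $1/\varepsilon$. Only calls are counted, and explicit convex subproblems are assumed to be solved exactly.**

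***Index Terms*—multi-objective optimization, aggregate function, homotopy method, oracle complexity**

## I. Introduction

Homotopy methods were applied to convex multi-objective programming by Lin, Zhu and Sheng [2], who used linear weights. He, Dong, Tan and Liu [1] used the max-min transformation instead, and smoothed the maximum with the aggregate function of [3, 4]. The attraction of aggregation is that many functions are handled as one. Reference [1] studies convergence of the homotopy path and leaves the nonconvex case for further work. It does not estimate how much aggregation saves.

Consider the multi-objective programming problem

$$(MOP)\quad \min_{x\in X}\ f(x)=(f_1(x),\dots,f_p(x))^T,$$

where $X\subset R^n$ is a known closed convex set. Absorbing fixed positive weights into the $f_i$, its max-min form is

$$(MOP1)\quad \min_{x\in X}\ F(x)=\max_{1\le i\le p}f_i(x).$$

Every minimizer is a weak efficient solution of $MOP$. Functional constraints are treated in Section IV.

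Let $F^*$ be the infimum, $J(x)$ the Jacobian of $f$, $|\cdot|$ the Euclidean norm and $P_X$ the projection on $X$. Put

$$e=(1,\dots,1)^T,\qquad \Lambda=\{y\in R^p\mid y\ge0,\ e^Ty=1\},\qquad \omega=1+\ln p.$$

The symbol $\tilde O$ hides powers of $\omega$. The gradient of the aggregate function $t\ln\sum_i\exp(f_i(x)/t)$ is $J(x)^Ty$ with $y_i\propto\exp(f_i(x)/t)$. This suggests the unit of cost.

**Definition 1.1** A *call* at $(x,d,y)\in R^n\times R^n\times R^p$ returns $f(x)$, $J(x)d$ and $J(x)^Ty$.

With automatic differentiation, a call costs a constant multiple of one evaluation of $f$ [5]. The whole Jacobian is obtained from $p$ calls.

For convex problems there are two classical approaches. Smoothing and mirror-prox methods [6, 7] need $\tilde O(1/\varepsilon)$ calls. Nesterov's minimax method [8] needs $O(1/\sqrt\varepsilon)$ Jacobians, hence $O(p/\sqrt\varepsilon)$ calls. The methods of Xu [9] and of Zhang and Lan [10] for functional constraints lead to the same alternatives in this count.

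For affine objectives on a ball, Karmarkar, O'Carroll and Sidford [11] recently obtained $\tilde O(\varepsilon^{-2/3})$ calls. Lower bounds for that case are due to Kornowski and Shamir [12] and, for randomized methods, to Wu and Fang [13]. For nonconvex problems, prox-linear and smoothing methods give $O(p/\varepsilon^2)$ and $\tilde O(\varepsilon^{-3})$ calls [14, 15]. Lower bounds for general nonconvex-concave problems are given in [16].

The purpose of this paper is to improve these bounds for nonlinear objectives. We show that a smooth convex max-min problem costs, up to $O(\log p)$, as much as one smooth minimization plus one matrix game. In particular, $p\le\sqrt{LR^2/\varepsilon}$ objectives cost essentially no more than one, however much their gradients conflict. In the nonconvex case we lower the exponent $3$ to $8/3$. We also prove that deterministic methods cannot do better when there are sufficiently many objectives and variables.

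Several ingredients come from earlier work.

- The predictor-corrector step is of mirror-prox type [7].
- Learning a rank-one part of a matrix when a step fails, and choosing the step length by the movement it causes, come from [11].
- Comparing with a point pulled towards a fixed centre adapts Allen-Zhu's negative momentum [17].
- The damping of the momentum follows [18], and reusing old derivatives is in the spirit of [19].
- The lower bounds use the zero-chain method [20], the two-sided adversary of [12], a weighted path as in [16], and Wishart arguments from [21, 22].

To our knowledge, two devices in the upper bound are new. First, each weight receives a bonus proportional to a Bregman distance, which pays for the change of the Jacobian. Second, a weight is penalized for exceeding its past maximum, which bounds the total number of failed steps.

Section II gives the assumptions and auxiliary results. Section III constructs the method and proves the four complexity bounds. Section IV states the algorithm and treats constraints.

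## II. Preliminaries

The following assumptions are used. The constants are known to the algorithm.

(H1) Each $f_i:R^n\to R$ has an $L$-Lipschitz gradient, $L>0$.

(H2) $|\nabla f_i(x)-\nabla f_1(x)|\le G$ for all $x$ and $i$. The value $G=\infty$ is allowed.

(H3) Each $f_i$ is convex, and $X$ is compact with diameter at most $R$.

(H4) A point $x_0\in X$ with $F(x_0)-F^*\le\Delta$ is given.

**Definition 2.1** A point $x\in X$ is an *$\varepsilon$-solution* if $F(x)-F^*\le\varepsilon$. It is *$\varepsilon$-stationary* if $2L|\hat x-x|\le\varepsilon$, where

$$\hat x=\arg\min_{v\in X}\{F(v)+L|v-x|^2\}.$$

This is the usual Moreau envelope criterion [14]. Under (H1) the function minimized here is $L$-strongly convex. The criterion implies that a convex combination of active gradients at $\hat x$ is within $\varepsilon$ of the negative normal cone of $X$. So $\hat x$ is approximately Pareto critical.

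**Lemma 2.1** (see [8, Theorem 2.1.5]) If $\varphi$ is convex on $R^n$ with $L$-Lipschitz gradient, then

$$\frac1{2L}|\nabla\varphi(w)-\nabla\varphi(c)|^2\le\varphi(c)-\varphi(w)-\nabla\varphi(w)^T(c-w)\le\frac L2|c-w|^2 .$$

**Lemma 2.2** (Hellinger and Pinsker inequalities) For $y,y'\in\Lambda$,

$$\sum_i\big(\sqrt{y_i'}-\sqrt{y_i}\big)^2\le KL(y'\|y)=\sum_iy_i'\ln(y_i'/y_i).$$

For any two probability laws, the total variation distance is at most $\sqrt{KL/2}$.

**Lemma 2.3** (see [23]) Let $r\le s$. With probability at least $1-2\exp(-u^2/2)$, all singular values of a standard Gaussian $r\times s$ matrix lie within $\sqrt r+u$ of $\sqrt s$.

**Lemma 2.4** Let $k$ be sufficiently large. Consider the matrices $M\in R^{k\times4k}$ with $\|M\|\le1$ for which $Mx=e_1$ has a solution of norm at most $400\sqrt k$. Suppose a randomized algorithm returns, for each such $M$ and with probability at least $2/3$, a point with $|Mx-e_1|\le0.1/\sqrt k$. Then in the worst case it uses more than $k/8-1$ products with $M$ or $M^T$.

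Proof: Let $r\in\{k,k-1\}$. Let $Z=[Z_1,Z_2]$ be standard Gaussian with blocks of sizes $r\times k$ and $r\times4k$, and put $M=Z_1^TZ_2/(10k)$. Suppose the algorithm uses at most $k/8-1$ products, and use one more to check its residual.

Let $r=k$. By Lemma 2.3, with probability tending to one, $\|M\|\le1$ and $\sigma_{\min}(Z_2)\ge\sqrt k/2$. The number $1/|Z_1^{-T}e_1|$ is the distance from one Gaussian vector to the span of $k-1$ others. It has the law of $|N(0,1)|$, so it exceeds $1/20$ with probability at least $0.96$. Hence $M$ is admissible with probability at least $0.95$, and the check succeeds with probability above $0.6$.

Let $r=k-1$. The range of $M$ is a uniformly random hyperplane. Its distance from $e_1$, multiplied by $\sqrt k$, tends in law to $|N(0,1)|$. So the check succeeds with probability at most $0.1$.

Each product can be obtained from one product with $Z^TZ$, and these queries may be taken orthonormal. For the first query $v$, write $Zv=\chi u$ with $|u|=1$, and $Z^Tu=\chi v+\zeta$. Then

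$$Z^TZ=(\chi v+\zeta)(\chi v+\zeta)^T+Z'^TZ' ,\qquad Z'v=0.$$

Here $\chi^2\sim\chi^2_r$, the vector $\zeta$ is standard Gaussian on $v^\perp$, and $Z'$ is standard Gaussian with one row and one column fewer. These three objects are independent. By induction, the transcript is a function, not depending on $r$, of independent variables $\chi_r^2,\chi_{r-1}^2,\dots$, Gaussian vectors and the random seed.

For $s\ge2$, Taylor's formula gives

$$KL(\chi^2_{s+1}\|\chi^2_s)\le\tfrac18(\ln\Gamma)''(s/2)\le\frac1{2s},$$

where $\Gamma$ here is Euler's function. There are at most $k/8$ queries, so the two transcripts have divergence at most $1/14$. Their total variation distance is therefore below $0.2$, a contradiction. ∎

## III. Main Results

We first assume (H1) and (H3). The method works in stages. A stage starts from a centre $c\in X$, a number $\delta>0$ with $F(c)-F^*\le\delta$, and a known matrix $B$ such that every row of

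$$E_0=J(c)-B$$

has norm at most a given number $\Gamma$. Put

$$N=\Big\lceil100\sqrt{\frac{\omega LR^2}{\delta}}+40\Big(\frac{\omega\Gamma R}{\delta}\Big)^{2/3}\Big\rceil,\quad \alpha=\frac{12\omega}{\delta N},\quad\beta=\frac{\omega}{R^2},\quad\theta=\frac\omega N. \tag{3.1}$$

These choices give

$$\eta:=L\alpha\theta/\beta\le0.0012,\qquad 384\,\alpha^2\Gamma^2\theta\le\beta. \tag{3.2}$$

The state consists of $B$, a number $A$, points $x,z\in X$, positive weights $y\in\Lambda$ and an *envelope* $\mu\in(0,1]^p$. Initially

$$A=A_0:=N\alpha=12\omega/\delta,\qquad x=z=c,\qquad y=\mu=e/p .$$

The stage consists of trials, and it ends when $A\ge2A_0$. In a trial, let

$$w=\frac{Ax+\alpha z}{A+\alpha},\quad\psi(v)=f(w)+J(w)(v-w),\quad D=f(c)-\psi(c),\quad E=J(w)-J(c).$$

By Lemma 2.1, $\psi\le f$ and the rows of $E$ satisfy

$$|E_i|^2\le2LD_i. \tag{3.3}$$

Let $\tilde y_i=y_i$ if $\alpha D_i\le1$, and $\tilde y_i=0$ otherwise. Put

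$$g=J(c)^Ty+E^T\tilde y,\qquad h=\psi(z)+D/4 .$$

Now we construct a homotopy with parameter $a\in[0,\alpha]$. Let $(d,y^+)$ be the saddle point, over $d\in X-z$ and $y^+\in\Lambda$, of

$$a\big[g^Td+h^Ty^++(y^+-y)^TBd\big]+\frac\beta2|d|^2-KL(y^+\|y)-\sum_i\int_0^{y_i^+}\ln_+\frac s{\mu_i}\,ds, \tag{3.4}$$

where $\ln_+=\max\{\ln,0\}$. This function is continuous and strictly convex-concave on a compact set. Its saddle point is therefore unique and continuous in $a$. Computing it needs no further calls.

Write $z^+=z+d$ and $\rho_i=\ln_+(y_i^+/\mu_i)$. We have $y^+>0$, and for some scalar $\hat\nu$,

$$\big[a(g+B^T(y^+-y))+\beta d\big]^T(v-z^+)\ge0\quad(v\in X), \tag{3.5}$$

$$\ln y_i^+=\ln y_i+a(h+Bd)_i-\rho_i-\hat\nu. \tag{3.6}$$

Measure the movement by

$$Q(a)=\frac\beta2|d|^2+KL(y^+\|y)+\frac12\rho^Ty^++\frac a4D^Ty^+ .$$

The parameter is chosen as follows.

- If $Q(0)\ge\theta$, take $a=0$. Then $d=0$.
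- If $Q(0)<\theta$ and $Q(\alpha)\le\theta$, take $a=\alpha$.
- Otherwise take $a\in(0,\alpha)$ with $Q(a)=\theta$.

A step with $a=\alpha$ is called *full*, and the others are *short*. Short steps have $Q\ge\theta$, and every step with $a>0$ has $Q\le\theta$.

The trial is accepted if

$$a^2|E_0^T(y^+-y)|^2\le\frac{\beta\theta}8\qquad\text{and}\qquad a^2\sum_iy_i^+(E_0d)_i^2\le\frac\theta{16}. \tag{3.7}$$

If the first inequality fails, let $v$ be the unit vector along $E_0^T(y^+-y)$. If only the second fails, let $v=d/|d|$. A rejected trial changes only the matrix:

$$B:=B+(E_0v)v^T. \tag{3.8}$$

This decreases the squared norm of row $i$ of $E_0$ by $(E_0v)_i^2$, so the row bound $\Gamma$ remains valid.

For an accepted trial, put

$$\zeta=J(w)^Ty^+-g-B^T(y^+-y)=E^T(y^+-\tilde y)+E_0^T(y^+-y),$$

and pass to the new state

$$\begin{gathered}A'=A+a,\qquad x'=\frac{Ax+az^+}{A'},\qquad z'=P_X\Big(z^+-\frac a\beta\zeta\Big),\\ y_i'\propto y_i\exp\big(a\psi_i(z^+)-\rho_i\big),\qquad\mu_i'=\max\{\mu_i,y_i^+\}.\end{gathered} \tag{3.9}$$

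A trial needs at most five calls, which are listed in Algorithm 4.1.

For the analysis, fix a minimizer $x^*$. Let $u=(c+x^*)/2$, $\bar F=(F(c)+F^*)/2$ and

$$\Pi_i=A(f_i(x)-\bar F)-\ln(y_i\mu_i)+\frac\beta2|z-u|^2+\frac12\|\mu\|_1 .$$

**Lemma 3.1** Every accepted trial satisfies $\Pi_i'\le\Pi_i-Q+\theta/2$ for all $i$.

Proof: i) *The averaged point.* Let

$$x^+=\frac{Ax+\alpha z^+}{A+\alpha}=w+\frac{\alpha d}{A+\alpha}.$$

Lemma 2.1 and $\psi\le f$ give

$$(A+\alpha)f_i(x^+)\le Af_i(x)+\alpha\psi_i(z^+)+\frac{L\alpha^2|d|^2}{2(A+\alpha)} .$$

Since $A'x'=(1-a/\alpha)Ax+(a/\alpha)(A+\alpha)x^+$, convexity yields

$$A'f_i(x')\le Af_i(x)+a\psi_i(z^+)+\epsilon_1,\qquad\epsilon_1=\frac{aL\alpha|d|^2}{2(A+\alpha)}. \tag{3.10}$$

ii) *The point $z$.* Use (3.5) with $v=u$, together with $|z'-u|\le|z^+-a\zeta/\beta-u|$. This gives

$$a\,(y^+)^TJ(w)(z^+-u)\le\frac\beta2\big(|z-u|^2-|z'-u|^2-|d|^2\big)+\epsilon_2,\qquad\epsilon_2=\frac{a^2|\zeta|^2}{2\beta}.$$

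Also $\psi_i(u)=\frac12(f_i(c)-D_i+\psi_i(x^*))\le\bar F-D_i/2$. Hence

$$a\big(\psi(z^+)^Ty^+-\bar F\big)\le-\frac a2D^Ty^++\frac\beta2\big(|z-u|^2-|z'-u|^2-|d|^2\big)+\epsilon_2. \tag{3.11}$$

iii) *The weights.* Let $\nu$ be the logarithm of the normalizing sum in (3.9). Since $\rho_i=\ln(\mu_i'/\mu_i)$,

$$a\psi_i(z^+)=\ln\frac{y_i'\mu_i'}{y_i\mu_i}+\nu. \tag{3.12}$$

Put $r=(E+E_0)d$, so that $\psi(z^+)-h-Bd=r-D/4$. By (3.6),

$$\nu=\hat\nu+\ln\sum_iy_i^+\exp\big(a(r_i-D_i/4)\big),\qquad \hat\nu=a(h+Bd)^Ty^+-\rho^Ty^+-KL(y^+\|y).$$

We always have $|d|^2\le2\theta/\beta$. By (3.2) and (3.3),

$$a(E_0d)_i\le\alpha\Gamma\sqrt{2\theta/\beta}<\tfrac12,\qquad a\big((Ed)_i-D_i/4\big)\le2aL|d|^2\le4\eta<\tfrac12 .$$

So each exponent is at most $\min\{ar_i,1\}$. Since $\exp(\min\{s,1\})\le1+s+s^2$ for all real $s$,

$$\nu\le a\big(\psi(z^+)+D/4\big)^Ty^+-\rho^Ty^+-KL(y^+\|y)+\epsilon_3,\qquad\epsilon_3=a^2\sum_iy_i^+r_i^2. \tag{3.13}$$

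Moreover,

$$\rho^Ty^+\ge\sum_i(y_i^+-\mu_i)_+=\|\mu'\|_1-\|\mu\|_1 .$$

Combining (3.10)–(3.13), we obtain $\Pi_i'\le\Pi_i-Q+\epsilon_1+\epsilon_2+\epsilon_3$.

iv) *The errors.* They vanish if $a=0$, so let $a>0$ and $Q\le\theta$. Since $A\ge N\alpha$, we have $\epsilon_1\le\eta/N\le\eta\theta$. By (3.3) and (3.7),

$$\epsilon_3\le4a^2L|d|^2D^Ty^++\theta/8\le32\eta\theta+\theta/8 .$$

For $\epsilon_2$, write $k=KL(y^+\|y)$, $b=\alpha D^Ty^+$ and $t_i=\sqrt{y_i^+}-\sqrt{y_i}$. Then $|y_i^+-y_i|\le2|t_i|\sqrt{y_i^+}+t_i^2$. Separate the indices with $\alpha D_i\le1$ from the others. Lemma 2.2 and the Cauchy-Schwarz inequality give

$$\sum_i|y_i^+-\tilde y_i|\sqrt{\alpha D_i}\le\big(2\sqrt{kb}+k\big)+b\le2(k+b).$$

Since $(a/\alpha)(k+b)\le k+aD^Ty^+\le4\theta$, inequality (3.3) gives

$$\frac{a^2}\beta|E^T(y^+-\tilde y)|^2\le\frac{8L\alpha}\beta(4\theta)^2=128\eta\theta .$$

With (3.7) we get $\epsilon_2\le128\eta\theta+\theta/8$. The three errors add up to at most $161\eta\theta+\theta/4\le\theta/2$. ∎

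**Lemma 3.2** At any time in a stage, the number of rejected trials so far is at most $\|\mu\|_1/(2\theta)$.

Proof: If $\Gamma=0$, no trial is rejected. Otherwise consider a rejected trial. It has $a>0$, hence $Q\le\theta$. Put $s=E_0v$, and keep the notation $t_i$.

If the first inequality of (3.7) fails, then

$$\frac{\beta\theta}{8\alpha^2}<\big((y^+-y)^Ts\big)^2\le\sum_it_i^2\cdot\sum_i2(y_i^++y_i)s_i^2\le2\theta\sum_i(y_i^++y_i)s_i^2 .$$

If only the second fails, then $\theta/(16\alpha^2)<(2\theta/\beta)\sum_iy_i^+s_i^2$. In both cases (3.2) gives

$$\sum_i(y_i^++y_i)s_i^2\ge\frac\beta{32\alpha^2}\ge12\theta\Gamma^2 .$$

On the other hand,

$$y_i^++y_i\le3\mu_i+3(y_i^+-\mu_i)_++2t_i^2 .$$

The last two terms, summed over $i$, are at most $6Q\le6\theta$. As $s_i^2\le\Gamma^2$, it follows that

$$\sum_i\mu_is_i^2\ge2\theta\Gamma^2 .$$

The envelope never decreases. For each $i$, the numbers $s_i^2$ of all rejected trials add up to at most $\Gamma^2$, by (3.8). Summing the last inequality over the rejected trials proves the lemma. ∎

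**Lemma 3.3** A stage ends after at most $55N$ trials, and then $F(x)-F^*\le7\delta/8$.

Proof: Initially $\Pi_i\le A_0\delta/2+5\omega/2$. There are at most $N$ accepted full steps, because each adds $A_0/N$ to $A$. Let $S$ be the number of accepted short steps so far. Lemma 3.1 gives

$$\Pi_i\le A_0\delta/2+3\omega-S\theta/2 .$$

Choose $i$ with $f_i(x)=F(x)$. Since $y_i\mu_i\le1$,

$$A(F(x)-F^*)+\tfrac12(\|\mu\|_1+S\theta)\le\tfrac12(A+A_0)\delta+3\omega. \tag{3.14}$$

We always have $A\le3A_0$, so the right side is at most $27\omega=27N\theta$. By Lemma 3.2, the accepted short steps and the rejected trials together number at most $54N$. Hence the stage ends. At that time $A\ge2A_0$, and (3.14) gives $F(x)-F^*\le3\delta/4+\delta/8$. ∎

**Theorem 3.1 (convex objectives)** If (H1)–(H3) hold, a deterministic algorithm finds an $\varepsilon$-solution with

$$O\Big(1+\sqrt{\frac{\omega LR^2}\varepsilon}+\min\Big\{\omega p,\ \Big(\frac{\omega GR}\varepsilon\Big)^{2/3}\Big\}\Big)$$

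calls.

Proof: Suppose that at any $c\in X$ we can form a matrix $B$ with row error at most $\Gamma$. Start at any $c$, and minimize $\max_i(f_i(c)+B_i(v-c))$ over $v\in X$. On $X$, the difference between $F$ and this model lies in $[-\Gamma R,\ \Gamma R+LR^2/2]$. So the minimizer has gap at most

$$\delta_0=LR^2/2+2\Gamma R .$$

Run stages with $\delta_j=(7/8)^j\delta_0$ as long as $\delta_j>\varepsilon$. Since $\delta_j\le\delta_0$, the expression inside the ceiling in (3.1) is at least one, and it grows geometrically with $j$. Apart from forming the matrices, the total cost is

$$O\big(1+\sqrt{\omega LR^2/\varepsilon}+(\omega\Gamma R/\varepsilon)^{2/3}\big). \tag{3.15}$$

The first choice is $B=e\nabla f_1(c)^T$ with $\Gamma=G$. It costs one call per stage.

The second choice is $B=J(c)$ with $\Gamma=0$. It costs $p$ calls per stage. In stage $j$ we then have $N\ge(8/7)^{j/2}$, so only $O(\omega)$ stages have $N<p$. In the other stages the $p$ calls are absorbed in (3.15).

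Take the choice with the smaller bound. ∎

**Theorem 3.2 (convex lower bound)** There are absolute constants $c_1,C_1>0$ with the following property. Let

$$T=\sqrt{LR^2/\varepsilon}+\min\{p,(GR/\varepsilon)^{2/3}\}\ge C_1 .$$

Let $n\ge T$, and let $X$ be the ball of diameter $R$ about the origin. Suppose a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$ on every instance of (H1)–(H3). Then it needs at least $c_1T$ calls in the worst case.

Proof: Take $M$ as in Lemma 2.4, with $4k\le n$, and add zero columns if necessary. Put $s=R/(800\sqrt k)$, so that $Mx=se_1$ has a solution in $X$.

i) Let all $f_i$ equal $\frac L2|Mx-se_1|^2$. An $\varepsilon$-solution satisfies

$$|M(x/s)-e_1|^2\le\frac{2\cdot800^2k\varepsilon}{LR^2}.$$

This is at most $0.01/k$ when $k$ is a small constant multiple of $\sqrt{LR^2/\varepsilon}$.

ii) Let $2k\le p$, and take the functions $\pm\frac G2(Mx-se_1)_i$, repeating some if necessary. If $G=\infty$, use a large finite value instead. An $\varepsilon$-solution satisfies

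$$|M(x/s)-e_1|\le\frac{1600k\varepsilon}{GR}.$$

This is at most $0.1/\sqrt k$ when $k$ is a small constant multiple of $\min\{p,(GR/\varepsilon)^{2/3}\}$.

Both families satisfy (H1)–(H3), and a call can be simulated by three products. Apply Lemma 2.4 to the family that allows the larger $k$. ∎

We now drop convexity.

**Theorem 3.3 (nonconvex objectives)** Assume (H1), (H2) and (H4), and put $I=1+L\Delta/\varepsilon^2$. A deterministic algorithm finds an $\varepsilon$-stationary point with

$$O\Big(\min\Big\{p+\omega^{2/3}p^{2/5}I,\ \ \omega^{2/3}(1+G/\varepsilon)^{2/3}I\Big\}\Big)$$

calls.

Proof: Put $r=\varepsilon/(2L)$. At the current point $x$, consider the convex functions

$$\varphi_i(v)=f_i(x)+\nabla f_i(x)^T(v-x)+\frac L2|v-x|^2$$

on the set $X_x=\{v\in X\mid|v-x|\le r\}$. They satisfy $f_i(v)\le\varphi_i(v)\le f_i(v)+L|v-x|^2$. A call for them costs at most two calls for $f$.

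Compute an $(Lr^2/4)$-solution $v$ of $\min_{X_x}\max_i\varphi_i$. If $\max_i\varphi_i(v)\le F(x)-Lr^2/4$, move to $v$. Otherwise stop. Each move decreases $F$ by at least $Lr^2/4$, so there are $O(I)$ iterations.

Suppose $x$ is not $\varepsilon$-stationary. Then $|\hat x-x|>r$. Let $v'$ be the point of the segment $[x,\hat x]$ at distance $r$ from $x$. Strong convexity gives

$$\max_i\varphi_i(v')\le F(v')+L|v'-x|^2\le F(x)-Lr^2/2 .$$

So the algorithm does not stop at $x$. Hence its output is $\varepsilon$-stationary.

It remains to count the calls. Suppose we know $B_0$ such that the rows of $J(x)-B_0$ have norm at most $\Gamma$. Then $B_0+Le(c-x)^T$ approximates the Jacobian of $\varphi$ at any centre $c$ with the same error. By (3.15) with $R=2r$, an iteration costs

$$O\big(\omega^{2/3}(1+\Gamma/\varepsilon)^{2/3}\big)$$

calls. The choice $B_0=e\nabla f_1(x)^T$ gives the second bound.

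For the first bound, compute the whole Jacobian every $s=\lceil p^{3/5}\rceil$ iterations, and let $B_0$ be the latest one. Then $\Gamma=sLr=s\varepsilon/2$ is valid. The total cost is

$$O\big(p+pI/s+(\omega s)^{2/3}I\big),$$

which is the first bound. ∎

**Remark 3.1** This proof uses (H1) and (H2) only on $X$. In [1] the weights are also unknowns, and one minimizes $\max_i\lambda_if_i(x)$ over $(x,\lambda)$. That problem is in general not convex. For $C^2$ objectives and a known compact convex $X$, Theorem 3.3 applies to it on $X\times\Lambda$, with the constants of the functions $\lambda_if_i(x)$. It gives approximately stationary points, not global minimizers.

**Theorem 3.4 (nonconvex lower bound)** There are absolute constants $c_2,C_2>0$ with the following property. Let $G<\infty$, $G/\varepsilon\ge C_2$ and $L\Delta/\varepsilon^2\ge C_2$. Put

$$T=(G/\varepsilon)^{2/3}L\Delta/\varepsilon^2,$$

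and let $X=R^n$, $n\ge T$ and $p\ge T^3$. Suppose a deterministic algorithm finds an $\varepsilon$-stationary point on every instance of (H1), (H2), (H4). Then it needs at least $c_2T$ calls in the worst case.

Proof: i) *A chain.* Fix positive integers $k$ and $N$, and put $K=N(k+3)$. A vector $\xi\in R^K$ consists of $N$ consecutive blocks

$$(a_j,\ w_{j1},\dots,w_{jk},\ b_j,\ h_j),\qquad j=1,\dots,N .$$

Let $\gamma$ be the vector $\xi$ with all $h_j$ replaced by zero. Put

$$\kappa(r)=2-\arctan r\in(0,4),\qquad s(r)=\frac{r^2}{1+r^2}.$$

Fix smooth functions $S$ and $W$ such that:

- $S=0$ on $(-\infty,2]$, $S=1$ on $[3,\infty)$, and $0\le S'\le2$;
- $W$ is nonincreasing, $W'(0)=0$, $W'=-20$ on $(-\infty,-1]\cup[1,3]$, and $W=0$ on $[4,\infty)$.

With $\sigma_j=S(h_j)$, $\sigma_0=1$ and $\sigma_{N+1}=0$, define

$$\Phi(\xi)=\sqrt{1+|\gamma|^2}+\sum_{j=1}^N\Big[W(h_j)+(s(b_j)+\sigma_{j+1})\kappa(h_j)+(\sigma_{j-1}-\sigma_j)\kappa(a_j)\Big].$$

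The summands have bounded second derivatives, and each variable occurs in at most three of them. So $\nabla\Phi$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$. Also $\Phi(0)-\inf\Phi=O(N)$. Omitting terms whose indices are out of range,

$$\frac{\partial\Phi}{\partial h_j}=W'(h_j)+(s(b_j)+\sigma_{j+1})\kappa'(h_j)+S'(h_j)\big[\kappa(h_{j-1})+\kappa(a_{j+1})-\kappa(a_j)\big]. \tag{3.16}$$

Inspection of this and the other partial derivatives shows that, for $q\ge1$,

$$\xi_i=0\ \text{ for all }i\ge q\quad\Longrightarrow\quad\partial_i\Phi(\xi)=0\ \text{ for all }i>q. \tag{3.17}$$

Let $M\xi$ list, for each block, the consecutive differences of

$$a_j/\sqrt k,\ w_{j1},\dots,w_{jk},\ b_j/\sqrt k .$$

Insert zero rows so that $M$ is $K\times K$ and row $i$ involves only $\xi_i$ and $\xi_{i+1}$. Then $\|M\|\le2$.

Put $\tau=400k^{3/2}$ and $P=\lfloor p/2\rfloor$. Let $U\in R^{n\times K}$ have orthonormal columns $u_q$. Let $V\in R^{P\times K}$, with columns $v_q$, satisfy

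$$\|V\|\le3/2,\qquad\|Vr\|_\infty\ge\|r\|_\infty/2\quad(r\in R^K). \tag{3.18}$$

The objectives are

$$\Phi(U^Tx)\pm\tau(VMU^Tx)_i,\qquad i=1,\dots,P,$$

together with $\Phi(U^Tx)$ if $p$ is odd. They satisfy (H1) with constant $L_0$ and (H2) with constant $6\tau$. With $\xi=U^Tx$,

$$F(x)=\Phi(\xi)+\tau\|VM\xi\|_\infty,\qquad F(0)-F^*=O(N).$$

ii) *If $F$ has a subgradient of norm at most $c_0=10^{-3}$ at $x$, then $h_N>3$.* Such a subgradient has the form $U\zeta$, where

$$\zeta=\nabla\Phi(\xi)+\tau M^TV^T\hat y,\qquad\hat y^TVM\xi=\|VM\xi\|_\infty .$$

The $h_j$ component of $\zeta$ is (3.16). It is at most $-4$ when $h_j\le-1$ or $1\le h_j\le3$. Thus each $j$ has either $|h_j|<1$ and $\sigma_j=0$, or $h_j>3$ and $\sigma_j=1$. In the first case (3.16) gives

$$s(b_j)+\sigma_{j+1}\le2c_0,$$

so that $\sigma_{j+1}=0$ and $|b_j|\le0.045$.

Suppose $h_N\le3$. Then there is exactly one $j$ with $\sigma_{j-1}\ne\sigma_j$, and it has $\sigma_{j-1}=1$, $\sigma_j=0$. Taking the inner product of $\zeta$ with $\gamma$ gives

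$$\frac{|\gamma|^2}{\sqrt{1+|\gamma|^2}}+\sum_ib_is'(b_i)\kappa(h_i)+a_j\kappa'(a_j)+\tau\|VM\xi\|_\infty\le c_0|\gamma| .$$

The sum is nonnegative and $|a_j\kappa'(a_j)|\le1/2$. The right side exceeds the first term by at most $c_0$. Hence $\tau\|VM\xi\|_\infty\le1$, and (3.18) gives $\|M\xi\|_\infty\le2/\tau$.

Adding differences along block $j$, we see that $a_j$ and all $\sqrt k\,w_{jl}$ are within $4k^{3/2}/\tau=0.01$ of $b_j$. All these numbers therefore have absolute value below $0.06$.

Let $\xi^\circ$ equal $(1,k^{-1/2},\dots,k^{-1/2},1,0)$ on block $j$ and zero elsewhere. Then $M\xi^\circ=0$ and $|\xi^\circ|=\sqrt3$. But

$$\zeta^T\xi^\circ=\frac{\gamma^T\xi^\circ}{\sqrt{1+|\gamma|^2}}+s'(b_j)\kappa(h_j)+\kappa'(a_j)\le0.18+0.36-0.99 .$$

This contradicts $|\zeta|\le c_0$.

iii) *The adversary.* Assume $n\ge3K$ and $P\ge5K^3$. Suppose the algorithm starts from $x_0=0$ and makes fewer than $K$ calls. Add dummy calls so that its output is the point of call $K$.

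Let call $q$ be $(x_q,d_q,y_q)$. Let $\hat y_q\in R^P$ be the difference between the weights that $y_q$ puts on the plus and minus objectives. After seeing this call, choose a unit vector $u_q$ orthogonal to the earlier $u_i$ and to all $x_i,d_i$ with $i\le q$.

Let $Y$ be the orthogonal projector onto the span of $\hat y_1,\dots,\hat y_q$. Its trace is at most $K$. So some index $i_q$, not used before, has

$$|Ye_{i_q}|^2\le\frac K{P-K}\le\frac1{4K^2}.$$

Put $v_q=e_{i_q}-Ye_{i_q}$. For every $r\in R^K$,

$$\Big|Vr-\sum_qr_qe_{i_q}\Big|\le\frac{\|r\|_\infty}2,$$

which proves (3.18).

The vectors $U^Tx_q$, $U^Td_q$ and $V^T\hat y_q$ vanish in all coordinates $i\ge q$. By (3.17) and the shape of $M$, the answer to call $q$ depends only on $u_1,\dots,u_q$ and $v_1,\dots,v_{q-1}$. So all answers are consistent with the final instance.

The output $x$ has $h_N=u_K^Tx=0$. If it were $c_0$-stationary, then $\hat x$ would be at distance less than one from $x$. It would also have the subgradient $2L_0(x-\hat x)$, of norm at most $c_0$. This contradicts ii).

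iv) *Scaling.* Replace $f_i(x)$ by $(L\ell^2/L_0)f_i(x/\ell)$, where $\ell=L_0\varepsilon/(Lc_0)$. The smoothness constant becomes $L$, and $c_0$-stationarity becomes $\varepsilon$-stationarity. The constant in (H2) becomes $O(\varepsilon k^{3/2})$, and the gap becomes $O(N\varepsilon^2/L)$. Take

$$k=\lfloor c_3(G/\varepsilon)^{2/3}\rfloor,\qquad N=\lfloor c_3L\Delta/\varepsilon^2\rfloor,$$

with a small absolute constant $c_3$. Then (H2), (H4) and the size conditions in iii) hold, and $K$ is of order $T$. ∎

**Remark 3.2** For $p=\lceil T^3\rceil$, Theorems 3.3 and 3.4 differ by a factor $O((\ln T)^{2/3})$.

## IV. Tracing the Homotopy Path

We collect the convex method in predictor-corrector form. The matrix $B$ is formed by either rule in the proof of Theorem 3.1.

**Algorithm 4.1**

Step 0: Take any $c\in X$ and form $B$. Replace $c$ by a minimizer over $X$ of $\max_i(f_i(c)+B_i(v-c))$. Set $\delta=LR^2/2+2\Gamma R$.

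Step 1: If $\delta\le\varepsilon$, stop and return $c$. Otherwise evaluate $f(c)$, form $B$ at $c$, and compute (3.1). Set $A=A_0$, $x=z=c$ and $y=\mu=e/p$.

Step 2 (predictor): Make three calls.

- One call at $w$ gives $D$, and hence $\tilde y$.
- A second call at $w$ gives $\psi(z)$ and $J(w)^T\tilde y$.
- One call at $c$ gives $J(c)^T(y-\tilde y)$, and hence $g$.

Choose $a$ and the saddle point of (3.4) as in Section III.

Step 3 (test): Check (3.7) with one call at $c$. If it fails, perform (3.8) with one more call and go to Step 2.

Step 4 (corrector): Perform (3.9) with one call at $w$. If $A<2A_0$, go to Step 2. Otherwise set $c=x$ and $\delta:=7\delta/8$, and go to Step 1.

**Remark 4.1** Once $A>A_0$, let $t=1/(A-A_0)$, and let $\bar\psi$ be the $a$-weighted average of the vectors $\psi(z^+)$ accepted in the current stage. By (3.12),

$$y_i\propto\mu_i^{-1}\exp(\bar\psi_i/t).$$

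So the algorithm carries aggregate weights with a decreasing smoothing parameter, modified by the envelope. It does not follow the particular zero curve constructed in [1].

Convex constraints $g_1,\dots,g_m$ can be included in the calls as further components.

**Proposition 4.1** Let $\lambda\in\Lambda$ be positive, and let $\Omega=\{x\in X\mid g_j(x)\le0,\ j=1,\dots,m\}$ be nonempty. Suppose the $p+m$ functions $\lambda_if_i$ and $g_j$ satisfy (H1)–(H3). Suppose also that we know an interval of length $W$ containing

$$v^*=\min_{x\in\Omega}\max_i\lambda_if_i(x).$$

Then $O(\ln(2+W/\varepsilon))$ runs of Algorithm 4.1, each with $p+m$ functions and accuracy $\varepsilon/2$, give $x\in X$ with

$$g_j(x)\le\varepsilon\quad\text{for all }j,\qquad\lambda_if_i(x)\le v^*+\varepsilon\quad\text{for all }i.$$

In particular, no point of $\Omega$ improves every $\lambda_if_i(x)$ by more than $\varepsilon$.

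Proof: At a level $v$, minimize the maximum of all $\lambda_if_i-v$ and $g_j$ to accuracy $\varepsilon/2$. Call the level successful if the value found is at most $\varepsilon/2$. Every $v\ge v^*$ is successful. Bisect while keeping a successful upper end and a lower end that is at most $v^*$. When the two ends are within $\varepsilon/2$, the point found at the upper end has the stated properties. ∎

**Example 4.1** Let $L=G=R=\Delta=1$. Table I compares the orders, with logarithms omitted. For $p\approx\varepsilon^{-1/2}$ convex objectives, both classical approaches need order $\varepsilon^{-1}$ calls. Algorithm 4.1 needs order $\varepsilon^{-1/2}$, as for a single objective.

TABLE I. NUMBER OF CALLS

| Objectives | Smoothing | Full Jacobians | This paper | Lower bound in high dimension |
|---|---|---|---|---|
| Convex | $\varepsilon^{-1}$ | $p\,\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}+\min\{p,\varepsilon^{-2/3}\}$ | the same, randomized methods |
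| Nonconvex | $\varepsilon^{-3}$ | $p\,\varepsilon^{-2}$ | $\varepsilon^{-2}\min\{p^{2/5},\varepsilon^{-2/3}\}$ | $\varepsilon^{-8/3}$, deterministic methods, $p\ge\varepsilon^{-8}$ |

In conclusion, the number of calls for smooth convex max-min problems in high dimension is determined up to a factor $O(\log p)$. For nonconvex problems with sufficiently many objectives, the deterministic exponent is $8/3$. We do not prove that the factor $p^{2/5}$ is optimal, and Theorem 3.4 does not cover randomized methods. The bounds concern calls and not arithmetic work. The constants have not been optimized, and no numerical experiments are reported.
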